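\documentclass[aps,pra,reprint,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\F}{\mathcal F}
\newcommand{\Fh}{\widehat{\mathcal F}}
\newcommand{\Poi}{\operatorname{Poi}}

\begin{document}

\title{Exact Thermodynamics of Excitatory Spike Trains at Large Connectivity: Delay-Independent Bursting and Refractory Oscillations}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the Boltzmann ensemble of spike trains introduced by Pyrzowski, Messio, Marrelec and Markiewicz, on homogeneous excitatory random networks with bounded delays and a bounded nondecreasing response. The mean degree and the observation window tend to infinity at a fixed rescaled firing rate.

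If firing is sparse, or if there is no refractory period, the free energy per unit time is the convex envelope of an explicit function of the rate. It does not depend on the delay distribution. Unless the delays are confined to a sublattice, typical spike trains have no oscillation of any fixed period. We prove this for continuous responses to many weak inputs, with any nonnegative finite-range kernel. For sparse firing on sparse graphs we also prove it at finite threshold, with a rectangular coincidence window no longer than the refractory period. In that case bursting is a liquid--gas transition, present if and only if the threshold is at least two. For threshold three, $\beta_c=-\log(1-e^{3/2}/7)$.

With dense firing and a refractory period, an oscillatory phase does exist: autocorrelations are undamped at high threshold, low temperature and sufficiently narrow delays. The method also gives an explicit, delay-independent large-deviation rate for the spike count of the corresponding causal networks when firing is sparse.
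\end{abstract}

\maketitle

\section{Introduction}

A network of spiking neurons can be studied through its equations of motion or through a probability law on whole spike histories. Pyrzowski, Messio, Marrelec and Markiewicz recently proposed a law of the second kind \cite{PMMM}. Its microstates are rasters with a prescribed number of spikes. A spike lowers the energy when earlier spikes of the same raster deliver enough input to support it. From a linearized mean-field functional evaluated on trial profiles, and from Monte Carlo sampling of small networks, they found uniform, oscillatory and discharge-like activity. They concluded that the shape of the delay distribution largely decides which transitions occur and where.

We ask which of these regimes are thermodynamic phases, that is, which survive in a long observation window at fixed firing rate. The linearized functional cannot decide this, because its minimum per unit time diverges in that limit. The saturation of the response has to be kept. The variational problem is then nonlocal and nonconvex, and the interaction is not a sum over pairs.

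We solve this problem exactly for one homogeneous excitatory population. The central result is an inequality, valid for every bounded continuous nondecreasing response and every delay kernel (Theorem~\ref{thm:ineq}). It states that no temporal pattern has lower free energy than the best mixture of constant rates, and it bounds the price of any modulation from below.

We transfer this inequality to quenched random networks of large mean degree, in three regimes where firing is sparse or refractoriness is absent. There the delays drop out of the free energy, and for aperiodic delay kernels there is no oscillatory phase (Theorem~\ref{thm:main}). Bursting does survive. For coincidence-detecting threshold neurons we find its whole phase diagram, including the critical point (Corollary~\ref{cor:crit}).

The restriction on refractoriness is essential. For dense firing with a refractory period, a high threshold and narrow delays, we prove long-range periodic order at low temperature (Theorem~\ref{thm:osc}). In that model the delay sets the rhythm and refractoriness sustains it.

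Finally, the method applies to causal networks. It evaluates the long-time large-deviation cost of the spike count in excitatory nonlinear Hawkes networks with bounded rates, in the mean-field and sparse-firing limits. The answer is again independent of the delays (Theorem~\ref{thm:hawkes}).

Section~\ref{sec:model} defines the model and reviews earlier work. Section~\ref{sec:reduction} derives the mean-field functional from the quenched ensemble, and Sec.~\ref{sec:ineq} minimizes it. The phases are described in Sec.~\ref{sec:phases} and causal networks in Sec.~\ref{sec:causal}. Section~\ref{sec:disc} discusses the results and their limits. Two longer proofs are given in the appendices.

\section{Spike-Train Ensemble: Model and Scaling Regimes}
\label{sec:model}

\subsection{Network model}

There are $N$ neurons. Independently for each ordered pair $i\ne j$, a synapse of unit weight is present ($A_{ij}=1$) with probability $p=d/N$. The delays $\Delta_{ij}$ are independent, with a law $P_\Delta$ on finitely many positive integers. The response kernel $(\eta_s)_{s\ge0}$ is nonnegative and finitely supported, with mass $L=\sum_s\eta_s>0$. The normalized delay kernel is
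\begin{equation}
\Omega=L^{-1}P_\Delta*\eta .
\end{equation}
We call $\Omega$ \emph{aperiodic} if its support has greatest common divisor one. Any jitter over two adjacent bins ensures this.

\subsection{Microstates and rate macrostates}

A microstate is a raster $n\in\{0,1\}^{N\times K}$, with bins $\ell=1,\dots,K$ and no spikes outside this window. It is \emph{admissible} if any two spikes of one neuron are at least $R$ bins apart. Thus $R=1$ means that there is no refractory constraint. We fix $D\ge R$ such that $\Omega$ is supported in $\{1,\dots,D\}$.

Following Ref.~\cite{PMMM}, the field and the energy are
\begin{align}
V_{j\ell}&=\sum_iA_{ij}\sum_s\eta_s\,n_{i,\ell-\Delta_{ij}-s},\\
E(n)&=-\sum_{j,\ell}n_{j\ell}\,\phi(V_{j\ell}/w).
\end{align}
Here $\phi:[0,\infty)\to[0,1]$ is nondecreasing, and $w$ sets the number of inputs needed for a response. The ensemble gives probability $Z^{-1}e^{-\beta E(n)}$ to each admissible raster with exactly $M$ spikes, where $\beta>0$.

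We count spikes in units of $a=w/p$. The rate profile and the mean input are
\begin{equation}
x_\ell=\frac1a\sum_in_{i\ell},\qquad u=\Omega*x .
\end{equation}
Brackets $\av{\cdot}$ always denote a time average.

\subsection{Three large-network regimes}

Limits are taken along any sequence with
\begin{equation}
d\to\infty,\qquad K\to\infty,\qquad M/(aK)\to r,
\label{eq:limit}
\end{equation}
while $P_\Delta,\eta,\phi,R$ and $\beta$ stay fixed. No relation between $K$ and $N$ is required, so the same synapses may be reused arbitrarily often. We consider three regimes.

\paragraph*{(a) Coincidence detection.}
Here $w=1$ and $p\to0$. The kernel is a rectangular window, $\eta_s=1$ for $0\le s<L$, with $L\le R$. The response may be discontinuous. This includes the instantaneous kernel ($L=1$) and the hard threshold.

\paragraph*{(b) Sparse integration.}
Here $w\to\infty$, $w/d\to0$ and $\phi$ is continuous. Both $\eta$ and $R$ are arbitrary.

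\paragraph*{(c) Dense firing without refractoriness.}
Here $w=d$, $R=1$ and $\phi$ is continuous. The kernel $\eta$ is arbitrary.

\medskip
In all cases $a\to\infty$. In (a) and (b) firing is sparse, since $a/N\to0$. In (c), $a=N$. Define the entropy term
\begin{equation}
h(x)=\begin{cases}x\log x-x&\text{(a), (b)},\\
x\log x+(1-x)\log(1-x)&\text{(c)},\end{cases}
\label{eq:h}
\end{equation}
on $I=[0,\infty)$ and $I=[0,1]$, respectively. The rate $r$ always lies in the interior of $I$. The effective response is
\begin{equation}
\psi(u)=\begin{cases}\log\mathbb E\,e^{\beta\phi(\Poi(Lu))}&\text{(a)},\\
\beta\phi(Lu)&\text{(b), (c)},\end{cases}
\label{eq:psi}
\end{equation}
where $\Poi(v)$ is a Poisson variable of mean $v$. It is continuous and nondecreasing, with values in $[0,\beta]$. Finally, put
\begin{align}
\F[x]&=\av{h(x)-x\,\psi(\Omega*x)},\\
f(v)&=h(v)-v\,\psi(v).
\end{align}
Thus $f$ is the free energy of a constant profile, in units of the temperature. We write $f^{**}$ for its convex envelope on $I$. Neither function involves $P_\Delta$.

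\subsubsection*{Relation to earlier results}

For attractive long-range pair interactions, the convex envelope appears in the theorem of Lebowitz and Penrose \cite{LP}; see also the variational principle of Gates and Penrose \cite{GP}. The classical proof bounds the nonlocal energy by the local one. Here that step would read $\av{x\psi(u)}\le\av{x\psi(x)}$, which is false for a saturating response. For example, take $\psi(u)=\min(u,1)$, $\Omega$ uniform on $\{1,2\}$, and $x$ alternating between $1/2$ and $3/2$. The two sides are $1$ and $7/8$.

Saturation therefore acts like a competing repulsion, and competing interactions can produce periodic minimizers \cite{GLL}. Lebowitz, Mazel and Presutti \cite{LMP} treated many-body energies that depend only on the smoothed density, by applying Jensen's inequality to the entropy. The present energy depends on both $x$ and $u$. Our proof adds a term of controlled average to obtain a pointwise bound, a familiar device in ground-state problems \cite{HS}. The new step is to replace $\psi$ by an extremal response for which such a term exists.

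For linear Hawkes processes, Bordenave and Torrisi \cite{BT} found an explicit rate function that depends only on the mass of the kernel. For nonlinear ones, Zhu \cite{Zhu1,Zhu2} obtained variational formulas. Gao and Zhu \cite{GZ1,GZ2} proved mean-field path large deviations on a fixed window, with an action that depends on the whole kernel. Theorem~\ref{thm:hawkes} minimizes that action over long windows. It is an additivity principle in the sense of Bodineau and Derrida \cite{BD}, a property that fails in some other systems \cite{BDGJL}.

In deterministic models, cooperative feedback is known to obstruct attracting cycles \cite{Smith}, and refractoriness can create them \cite{CE}. Theorems~\ref{thm:main} and~\ref{thm:osc} establish a similar contrast for the ensemble, whose typical profiles need not solve a causal rate equation.

\section{Mean-field reduction of the quenched ensemble}
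\label{sec:reduction}

\subsection{Uniform self-averaging of the input}

The ensemble can select rasters that are adapted to the graph. We therefore need a law of large numbers that holds for all rasters at once. Given $X<\infty$, call bin $\ell$ \emph{light} if $x_{\ell-s}\le X$ for $1\le s\le D$.

\begin{lemma}\label{lem:lln}
Fix $X$ and $\epsilon>0$. With probability tending to one over the graph and delays, the following holds for every admissible raster and every light bin. If $w\to\infty$, then for any $R$,
\begin{equation}
\frac1N\sum_j\bigl|\phi(V_{j\ell}/w)-\phi(Lu_\ell)\bigr|\le\epsilon .
\label{eq:lln1}
\end{equation}
In regimes (a) and (b),
\begin{equation}
\Bigl|\frac1N\sum_je^{\beta\phi(V_{j\ell}/w)}-e^{\psi(u_\ell)}\Bigr|\le\epsilon .
\label{eq:lln2}
\end{equation}
\end{lemma}

\begin{proof}
The fields in bin $\ell$ depend only on the preceding $N\times D$ block of the raster. For a fixed block they are independent over $j$, because different neurons receive different synapses. We take a union bound over blocks, so $K$ plays no role.

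Suppose $w\to\infty$. Each $V_{j\ell}$ is a sum of independent terms in $[0,L]$. Hence $V_{j\ell}/w$ has mean $Lu_\ell+O(1/w)$ and variance at most $L^2X/w$. Since $\phi$ is uniformly continuous, each summand in \eqref{eq:lln1} exceeds $\epsilon/2$ with probability at most some $q_N\to0$. The probability that at least $\epsilon N/2$ of them do so is at most $2^Nq_N^{\epsilon N/2}$. There are at most $2^{ND}$ blocks. This proves \eqref{eq:lln1}, and \eqref{eq:lln2} follows in regime (b).

In regime (a), the condition $L\le R$ implies that each presynaptic neuron contributes $0$ or $1$ to $V_{j\ell}$. These Bernoulli variables have parameters $p_i\le p$, with sum $Lu_\ell+O(p)$. By Le Cam's inequality \cite{LeCam}, their sum is within $\sum_ip_i^2\le pLX$ in total variation of a Poisson variable with the same mean. Thus $\mathbb Ee^{\beta\phi(V_{j\ell})}=e^{\psi(u_\ell)}+o(1)$. By Hoeffding's inequality, \eqref{eq:lln2} fails for a given block with probability at most $2e^{-cN}$, where $c=c(\epsilon,\beta)>0$. The relevant blocks contain at most $DXa=o(N)$ spikes, so there are only $e^{o(N)}$ of them.
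\end{proof}

By a diagonal argument, one event of probability $1-o(1)$ serves for all fixed $X$ and $\epsilon$. From now on we work on that event.

\subsection{Weight of a rate macrostate}

Let $x$ be a profile whose counts $ax_\ell$ are integers with sum $M$. Let $Z(x)$ be the contribution to $Z$ of the rasters with this profile, and put
\begin{equation}
\Fh[x]=-\frac1{aK}\log\bigl[(a/N)^MZ(x)\bigr].
\end{equation}

\begin{lemma}\label{lem:weight}
In regime (c), $\Fh[x]=\F[x]+o(1)$ uniformly in $x$. In regimes (a) and (b), for fixed $C$ and $X$:
\begin{enumerate}
\item[(i)] $\Fh[x]\ge\av{h(x)}-\beta\av{x}$ for every $x$;
\item[(ii)] $\Fh[x]\ge\F[x]-o(1)$ uniformly over $\av{h(x)}\le C$;
\item[(iii)] $\Fh[x]\le\F[x]+o(1)$ uniformly over $\max_\ell x_\ell\le X$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (c) every bin is light with $X=1$. By \eqref{eq:lln1}, $-\beta E(n)=NK[\av{x\psi(u)}+o(1)]$. There are $\prod_\ell\binom N{Nx_\ell}$ rasters with profile $x$, and Stirling's formula gives the claim.

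In (a) and (b) we sum over one column at a time, starting from the last. Given the earlier columns, put $g_j=e^{\beta\phi(V_{j\ell}/w)}$ if neuron $j$ is not refractory in bin $\ell$, and $g_j=0$ otherwise. With $m=ax_\ell$, column $\ell$ contributes $e_m=\sum_{|S|=m}\prod_{j\in S}g_j$, and
\begin{equation}
\frac{(\sum_jg_j-me^\beta)_+^m}{m!}\le e_m\le\frac{(\sum_jg_j)^m}{m!}.
\label{eq:sym}
\end{equation}
The estimates below are uniform in the earlier columns, so they can be multiplied over $\ell$.

Since $m!\ge(m/e)^m$,
\[
\frac1a\log\bigl[(a/N)^me_m\bigr]\le x_\ell\log\Bigl(\frac1N\sum_jg_j\Bigr)-h(x_\ell).
\]
The logarithm on the right is at most $\beta$, which gives (i). In light bins it is at most $\psi(u_\ell)+o(1)$.

For the other bins, use
\[
x_\ell\mathbf 1_{x_{\ell-s}>X}\le x_\ell\mathbf 1_{x_\ell>X}+x_{\ell-s}\mathbf 1_{x_{\ell-s}>X}.
\]
This shows that they contribute an error of at most $2\beta D\av{x\mathbf 1_{x>X}}$. For $X>1$,
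\begin{equation}
\av{x\mathbf 1_{x>X}}\le\frac{\av{h(x)}+\av{x}+1}{\log X}.
\label{eq:tail}
\end{equation}
Letting $X\to\infty$ after the limit proves (ii).

In (iii) every bin is light, and at most $RXa=o(N)$ neurons are refractory or firing in any bin. The lower bound in \eqref{eq:sym} is therefore at least $[Ne^{\psi(u_\ell)-o(1)}]^m/m!$. Stirling's formula finishes the proof.
\end{proof}

At finite threshold, the correct functional thus contains the Poisson average \eqref{eq:psi} of the Boltzmann factor. It does not contain the response to the mean field.

\section{Exact minimization of the mean-field free energy}
\label{sec:ineq}

In this section time is a finite cycle or a continuous circle, and $\Omega$ is any probability distribution on it.

\begin{theorem}\label{thm:ineq}
Let $h$ be either function in \eqref{eq:h}, and let $\psi$ be bounded, continuous and nondecreasing on $I$. Every profile $x$ with values in $I$ and mean $r$ in the interior of $I$ satisfies
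\begin{equation}
\F[x]\ \ge\ f^{**}(r)+\frac{\av{|x-\Omega*x|}^3}{512\,r^2}.
\label{eq:main}
\end{equation}
\end{theorem}

\begin{proof}
Choose a supporting line of $f^{**}$ at $r$:
\begin{equation}
f(v)\ge\mu v-P\ \ (v\in I),\qquad f^{**}(r)=\mu r-P .
\label{eq:line}
\end{equation}
Since $f(v)/v\to-\infty$ as $v\to0$, the pressure $P$ is positive. Let $\mathcal C$ be the set where $f(v)=\mu v-P$. The function $f$ is continuous, and superlinear if $I$ is unbounded. Hence $\mathcal C$ is compact and $\min\mathcal C\le r\le\max\mathcal C$.

\emph{Step 1: the extremal response.}
Let $P_0(v)=vh'(v)-h(v)$, which equals $v$ or $-\log(1-v)$. In both cases $P_0$ increases from $0$ to $\infty$, $P_0'\ge1$, and $P_0(v)/v$ is nondecreasing. Define $v_0$ by $P_0(v_0)=P$.

Inequality \eqref{eq:line} says that $\psi\le\chi$, where
\[
\chi(v)=\frac{h(v)+P}{v}-\mu,\qquad\chi'(v)=\frac{P_0(v)-P}{v^2}.
\]
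The function $\chi$ has its strict minimum at $v_0$. Because $\psi$ is nondecreasing,
\begin{equation}
\psi(v)\le\psi_*(v):=\chi\bigl(\max(v,v_0)\bigr).
\end{equation}
In particular $\psi<\chi$ below $v_0$, so $v_0\le\min\mathcal C\le r$.

\emph{Step 2: a convex correction.}
Put $B(v)=\int_0^vy\,\psi_*'(y)\,dy$. Its derivative
\[
B'(v)=\Bigl(\frac{P_0(v)}v-\frac Pv\Bigr)_+
\]
is nondecreasing, so $B$ is convex. It is finite on $I$ and grows at most linearly. Jensen's inequality gives
\begin{equation}
\av{B(u)}\le\av{B(x)}.
\label{eq:jensen}
\end{equation}

Let $q(x)=h(x)-x\psi_*(x)-\mu x+P$. This vanishes for $x\ge v_0$. For $x<v_0$ it equals $h(x)-h(v_0)-h'(v_0)(x-v_0)$. Since $h''(v)\ge1/v$,
\begin{equation}
q(x)\ge\frac{(v_0-x)_+^2}{2v_0}.
\label{eq:q}
\end{equation}
Write $x[\psi_*(x)-\psi_*(u)]=\int_u^x[(x-y)+y]\,\psi_*'(y)\,dy$. This gives the identity
\[
h(x)-x\psi_*(u)=\mu x-P+B(x)-B(u)+S(x,u),
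\]
where
\[
S(x,u)=q(x)+\int_u^x(x-y)\,\psi_*'(y)\,dy\ \ge0 .
\]
Averaging, and using $\psi\le\psi_*$ and \eqref{eq:jensen}, we obtain
\begin{equation}
\F[x]\ge f^{**}(r)+\av{S(x,u)}.
\end{equation}

\emph{Step 3: the remainder.}
Let $\delta=(u-x)_+$ and $\bar u=\max(u,v_0)$. We claim that $S\ge\delta^3/(16\bar u^2)$, and we may assume $\delta>0$.

If $v_0\ge x+\delta/2$, then $\delta\le2v_0$, and \eqref{eq:q} gives
\[
S\ge\frac{\delta^2}{8v_0}\ge\frac{\delta^3}{16v_0^2}.
\]
Otherwise, for $x+\delta/2\le y\le u$ we have $y-x\ge\delta/2$ and $\psi_*'(y)\ge(y-x-\delta/2)/u^2$. Integration gives $S\ge\delta^3/(16u^2)$. This proves the claim.

Now $\av{\bar u}\le r+v_0\le2r$, so H\"older's inequality yields
\[
\av{\delta}^3\le\av{\delta^3/\bar u^2}\av{\bar u}^2\le64r^2\av{S}.
\]
Finally $\av{|x-u|}=2\av{\delta}$, because $\av{x}=\av{u}$.
\end{proof}

The bound is attained up to a surface term. If $r\in\mathcal C$, take $x$ constant. Otherwise take $x=\max\mathcal C$ on one interval and $x=\min\mathcal C$ elsewhere, with one intermediate bin to fix the mean. For a kernel of range $D$, this \emph{two-level profile} has $u=x$ outside $O(D)$ bins. On a cycle of length $K$, therefore,
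\begin{equation}
f^{**}(r)\le\min_{\av{x}=r}\F[x]\le f^{**}(r)+C\,\frac DK,
\label{eq:surface}
\end{equation}
with $C$ independent of the kernel.

The saturating functional of Ref.~\cite{PMMM} is, after rescaling the density, the case $h=x\log x-x$ and $\psi=\beta\tanh$. Whenever $f(r)=f^{**}(r)$, its uniform state is thus a global minimizer for \emph{every} window length and \emph{every} delay distribution.

Monotonicity cannot be dropped. Take $I=[0,1]$, $\psi(u)=-\beta u$ and a delay of one bin. The alternating profile $1,0,1,0,\dots$ has $\F=0$, which is below $f^{**}(1/2)=\beta/4-\log2$ for large $\beta$.

\section{Phases of excitatory delayed networks}
\label{sec:phases}

Convergence in probability now refers to the joint law of the graph, the delays and a raster drawn from the ensemble.

\subsection{Free energy and absence of oscillations}

\begin{theorem}\label{thm:main}
In each of the regimes (a), (b) and (c),
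\begin{equation}
-\frac1{aK}\log\bigl[(a/N)^MZ\bigr]\to f^{**}(r)
\label{eq:free}
\end{equation}
in probability. The limit does not depend on $P_\Delta$. Let $\mathcal C$ be the contact set of a supporting line \eqref{eq:line}. Then, in probability,
\begin{equation}
\av{\operatorname{dist}(x_\ell,\mathcal C)}\to0 .
\label{eq:levels}
\end{equation}
If $\Omega$ is aperiodic, then also
\begin{equation}
\av{|x_\ell-x_{\ell-1}|}\to0 .
\label{eq:flat}
\end{equation}
\end{theorem}

By \eqref{eq:flat}, the population rate is asymptotically constant on almost every time interval of fixed length. This excludes an oscillation at any fixed period, however narrow the aperiodic delay distribution is.

\begin{proof}
There are at most $\binom{M+K-1}{K-1}=e^{o(aK)}$ profiles. Hence the left side of \eqref{eq:free} is $\min\Fh+o(1)$, and a sampled profile has $\Fh\le\min\Fh+o(1)$ with probability tending to one.

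The two-level profile can be given integer counts with sum $M$ by changing its entries by $o(1)$. Lemma~\ref{lem:weight} then shows that $\min\Fh\le f^{**}(r)+o(1)$.

Conversely, consider a profile with $\Fh[x]\le f^{**}(r)+1$. By Lemma~\ref{lem:weight}, $\av{h(x)}$ is bounded and $\Fh[x]\ge\F[x]-o(1)$. Append $D$ empty bins and close the window into a cycle. This leaves $u_1,\dots,u_K$ unchanged, and the new bins contribute zero to the sum defining $\F$. The mean on the cycle tends to $r$, where $f^{**}$ is continuous. Theorem~\ref{thm:ineq} gives
\[
\Fh[x]\ge f^{**}(r)+\frac{\av{|x-u|}^3}{512r^2}-o(1).
\]
This proves \eqref{eq:free}. It also shows that sampled profiles satisfy $\F[x]\to f^{**}(r)$ and $\av{|x-u|}\to0$ on the cycle.

The function $\psi$ is bounded and uniformly continuous. Together with \eqref{eq:tail}, or with $x\le1$ in regime (c), this gives $\av{x|\psi(x)-\psi(u)|}\to0$. Hence $\av{f(x)-\mu x+P}\to0$. By continuity and superlinearity, for each $\epsilon>0$ there is a $C_\epsilon$ such that
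\[
\operatorname{dist}(v,\mathcal C)\le\epsilon+C_\epsilon\,[f(v)-\mu v+P]\qquad(v\in I).
\]
This proves \eqref{eq:levels}.

For \eqref{eq:flat}, factor $1-\sum_s\Omega_s\zeta^s=(1-\zeta)\Gamma(\zeta)$. We have $\Gamma(1)=\sum_ss\,\Omega_s>0$, and aperiodicity excludes zeros of $\Gamma$ elsewhere on $|\zeta|=1$. So $1/\Gamma$ has absolutely summable Laurent coefficients $\nu_s$ on the unit circle. On the cycle, $x_\ell-x_{\ell-1}=[\nu*(x-u)]_\ell$. Therefore $\av{|x_\ell-x_{\ell-1}|}\le\|\nu\|_1\av{|x-u|}\to0$.
\end{proof}

\subsection{Uniform and bursting states}

Consider regime (a) with the hard threshold $\phi(V)=\mathbf 1_{V\ge\theta}$, for an integer $\theta\ge1$. Put $Q(v)=\mathbb P(\Poi(v)\ge\theta)$, so that
\begin{equation}
f(x)=x\log x-x-x\log\bigl[1+(e^\beta-1)Q(Lx)\bigr].
\label{eq:fthr}
\end{equation}
For $\theta\ge2$, let $\alpha_c$ be the unique root in $(0,1)$ of $2\alpha+\alpha^{-2}=\theta+2$. Define $v_c$ and $\beta_c$ by
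\begin{align}
v_c&=\theta+1-\alpha_c-\alpha_c^{-1},\nonumber\\
\frac1{e^{\beta_c}-1}&=\frac{v_cQ'(v_c)}{\alpha_c}-Q(v_c).
\label{eq:betac}
\end{align}

\begin{corollary}\label{cor:crit}
In regime (a) with hard threshold $\theta$, the following holds in probability for every delay distribution.
\begin{enumerate}
\item[(i)] If $\theta=1$, or if $\theta\ge2$ and $\beta\le\beta_c$, the state is uniform at every rate: $\av{|x_\ell-r|}\to0$.
\item[(ii)] If $\theta\ge2$ and $\beta>\beta_c$, then $f$ has exactly one double tangent, touching it at $r_-<r_+$. For $r\notin(r_-,r_+)$ the state is uniform. For $r\in(r_-,r_+)$, a limiting fraction $(r-r_-)/(r_+-r_-)$ of the bins has rate $r_+$, and the rest have rate $r_-$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:crit}. For aperiodic $\Omega$, Eq.~\eqref{eq:flat} shows that switches between the two levels have vanishing frequency. Bursting is thus the coexistence of a dense and a dilute phase along the time axis.

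For the threshold $\theta=3$ used in Ref.~\cite{PMMM}, we find $\alpha_c=1/2$ and $v_c=3/2$. The critical point is
\begin{equation}
r_c=\frac3{2L},\qquad\beta_c=-\log\Bigl(1-\frac{e^{3/2}}7\Bigr)\approx1.022 .
\end{equation}

\subsection{Periodic states at dense firing}

Regimes (a)--(c) leave out dense firing with $R\ge2$. There a volley uses up a finite fraction of the available neurons, and the entropy becomes nonlocal in time. Write $c(k)=\av{x_\ell x_{\ell+k}}$ for the autocorrelation.

\begin{theorem}\label{thm:osc}
Take the limit \eqref{eq:limit} with $w=d$, $\eta_s=\mathbf 1_{s=0}$ and $R\ge2$. Let $\phi$ be $\Lambda$-Lipschitz, with $\phi=0$ on $[0,\vartheta_0]$ and $\phi=1$ on $[\vartheta_1,\infty)$, where $1/2<\vartheta_0<\vartheta_1<1$. Suppose that $P_\Delta(t_*)=1-\kappa$ for some $t_*\ge R$, where
\[
\kappa\le\min\Bigl\{\vartheta_0-\frac12,\ 1-\vartheta_1,\ \frac1{48D\Lambda}\Bigr\}.
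\]
Let $0<r<1/t_*$. There is a $\beta_0=\beta_0(r,t_*,D)$ such that, for $\beta>\beta_0$ and every fixed $k\ge1$, with probability tending to one,
\begin{equation}
c(kt_*)\ge\frac r2-\frac1\beta,\qquad c(kt_*+1)\le\frac2\beta .
\label{eq:lro}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:osc}. Neither $\beta_0$ nor the bounds depend on $k$. For $\beta>\max(\beta_0,6/r)$ the autocorrelation therefore oscillates without damping, even when the delays have jitter.

Both ingredients matter. If we keep an aperiodic $P_\Delta$ and set $R=1$, Theorem~\ref{thm:main} gives $c(k)-c(k+1)\to0$ for every $k$. If we keep $R\ge2$ and spread the delays uniformly over $R$ consecutive bins, then $u\le1/R$. By Lemma~\ref{lem:lln} the energy per spike then tends to zero, whereas under the hypotheses of the theorem it is close to $-1$ for large $\beta$. In this regime the delay distribution does affect the thermodynamics.

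\section{Spike-count fluctuations in causal networks}
\label{sec:causal}

On the same graph, consider the following stochastic dynamics, started from silence. Given the past, each non-refractory neuron fires in bin $\ell$ independently, with probability
\begin{equation}
q_{j\ell}=z\,\frac aN\,e^{\beta\phi(V_{j\ell}/w)},
\label{eq:dyn}
\end{equation}
where $z>0$ is fixed. This is a discrete-time nonlinear Hawkes network. For a rate function $G$, put
\begin{equation}
\lambda(x,g)=x\log\frac xg-x+g,\qquad\mathcal I(v)=\lambda\bigl(v,G(v)\bigr).
\end{equation}

\begin{theorem}\label{thm:hawkes}
(i) Let $G$ be continuous and nondecreasing on $[0,\infty)$, with $G(0)>0$ and $G(v)<v$ for large $v$. On a cycle or circle, for every probability kernel $\Omega$ and every integrable $x\ge0$ of positive mean,
\begin{equation}
\av{\lambda(x,G(\Omega*x))}\ge\mathcal I^{**}(\av{x}).
\label{eq:add}
\end{equation}
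(ii) In regimes (a) and (b), with $G=ze^\psi$, the dynamics \eqref{eq:dyn} satisfies
\begin{equation}
-\frac1{aK}\log\mathbb P(M\text{ spikes in }K\text{ bins})\to\mathcal I^{**}(r)
\end{equation}
in probability over the graph and delays. The limit does not depend on $P_\Delta$.
\end{theorem}

\begin{proof}
(i) Let $\mu v-P$ be any affine minorant of $\mathcal I$. We show that the left side of \eqref{eq:add} is at least $\mu\av{x}-P$. This is trivial if the line is nowhere positive, so assume that it is positive somewhere.

The function $\mathcal I$ vanishes at a positive fixed point of $G$. Hence $\mu\ne0$, and $P$ has the sign of $\mu$. The set $U=\{v>0:\mu v>P\}$ is $(P/\mu,\infty)$ if $\mu>0$ and $(0,P/\mu)$ if $\mu<0$. On $U$ the difference $v-G(v)$ has no zero, so it has the sign of $\mu$.

For $v\in U$, let $t(v)$ be the solution, with the sign of $\mu$, of
\begin{equation}
t-1+e^{-t}=\mu-P/v .
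\label{eq:t}
\end{equation}
Since $\lambda(v,ve^{-t})=v(t-1+e^{-t})$, the minorant property gives $\mu[ve^{-t(v)}-G(v)]\ge0$. Differentiating \eqref{eq:t}, we find
\begin{equation}
t'=\frac P{v^2(1-e^{-t})}>0,\qquad\bigl(ve^{-t}\bigr)'=\frac{t-\mu}{e^t-1}.
\label{eq:tder}
\end{equation}

We have $t=\mu$ at $v_0=P/(1-e^{-\mu})\in U$. Let $\bar v=\max(v,v_0)$ if $\mu>0$, and $\bar v=\min(v,v_0)$ if $\mu<0$. Define
\[
G_*(v)=\bar v\,e^{-t(\bar v)},\qquad B(v)=\int_{v_0}^v\bigl[t(\bar y)-\mu\bigr]dy .
\]
Monotonicity of $G$ gives $\mu(G_*-G)\ge0$ on $(0,\infty)$. By \eqref{eq:tder}, $G_*$ is nondecreasing, $B$ is convex, and $B'(v)=G_*'(v)(e^{t(\bar v)}-1)$. Moreover, $B$ grows at most linearly. It extends continuously to zero, where $B'$ diverges at most logarithmically.

Fix $x,u>0$ and put $\tau=t(\bar x)$, which has the sign of $\mu$. Legendre duality gives
\[
\lambda(x,G(u))\ge\tau x-G(u)(e^\tau-1)\ge\tau x-G_*(u)(e^\tau-1).
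\]
The function $u\mapsto B(u)-G_*(u)(e^\tau-1)$ has derivative $G_*'(u)(e^{t(\bar u)}-e^\tau)$, so it is minimal at $u=x$. Also $\tau x-G_*(x)(e^\tau-1)=\mu x-P$. This follows from \eqref{eq:t} if $\bar x=x$, and from the definition of $v_0$ otherwise. Therefore
\[
\lambda(x,G(u))\ge\mu x-P+B(x)-B(u).
\]
The inequality extends to $x=0$ and $u=0$ by continuity. Averaging and applying Jensen's inequality proves (i).

(ii) An admissible raster with $M$ spikes has probability
\[
z^M(a/N)^Me^{-\beta E(n)}\prod(1-q_{j\ell}),
\]
where the product runs over the silent non-refractory sites. If $x_{\ell-s}\le X$ for $0\le s\le D$, then only $o(N)$ neurons are missing from the product in bin $\ell$. By \eqref{eq:lln2}, that bin contributes the factor $e^{-a[G(u_\ell)+o(1)]}$. The remaining bins contribute at most one each, and they form a fraction at most $(D+1)\av{x}/X$ of the window.

Consequently Lemma~\ref{lem:weight} holds for $-(aK)^{-1}\log\mathbb P(x)$, with part (i) shifted by $-\av{x}\log z$ and with $\F$ replaced by
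\[
\F[x]-\av{x}\log z+\av{G(u)}=\av{\lambda(x,G(u))}.
\]
Appending $D$ empty bins changes this average by $O(1/K)$ whenever it is bounded, because $G$ is bounded. We conclude as in the proof of \eqref{eq:free}. Inequality \eqref{eq:add} gives the lower bound, and a two-level profile for $\mathcal I$ gives the upper bound.
\end{proof}

In continuous time, $\int_0^T\lambda(x,G(\Omega*x))\,dt$ is the mean-field action of Gao and Zhu \cite{GZ1}, with the mass of the kernel absorbed into $G$. Let $G$ be as in (i) and bounded, and let $\Omega$ have compact support. The same padding and two-level profile then show that the least action at mean rate $r>0$ is $T\,\mathcal I^{**}(r)+O(1)$. For affine $G$, the function $\mathcal I$ is already convex and is the rate function of Ref.~\cite{BT}. Theorem~\ref{thm:hawkes} needs no contraction condition, so it also covers bistable networks.

\section{Discussion and conclusions}
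\label{sec:disc}

In regimes (a)--(c), the phase diagram of the spike-train ensemble follows from a double-tangent construction on one function of the rate. This confirms the proposal of Ref.~\cite{PMMM} that bursts form a phase of the ensemble. For coincidence detectors it also identifies the mechanism: a spike must require at least two inputs.

The role of the delays is more limited than the finite-window analysis suggests. By \eqref{eq:surface}, they change the minimal mean-field free energy only by a surface term. Such a term can dominate when all the activity fits into a few delay times. The discharges of two or three cycles found in Ref.~\cite{PMMM} are of this size, so they are consistent with our results. In these regimes, with an aperiodic kernel, they do not extend to an oscillatory phase. Dense firing together with refractoriness does produce such a phase.

The microscopic theorems require a diverging mean degree, and they do not address the glassy structure seen in small networks. At finite threshold we have treated only rectangular windows. In particular, the kernel simulated in Ref.~\cite{PMMM}, which has an exponential part and a negative lobe, is not covered. Theorem~\ref{thm:osc} proves that an oscillatory phase exists but does not locate its boundary. Networks with inhibition or with several populations remain open. The example at the end of Sec.~\ref{sec:ineq} shows that the convex-envelope formula can fail once the feedback is negative.

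\appendix

\section{The critical point of threshold neurons}
\label{app:crit}

We prove Corollary~\ref{cor:crit}. By Theorem~\ref{thm:main}, it suffices to determine the shape of the function \eqref{eq:fthr}. Put $v=Lx$ and
\[
\alpha(v)=\frac{vQ'(v)}{(e^\beta-1)^{-1}+Q(v)} .
\]
From $vQ''=(\theta-1-v)Q'$ we obtain
\begin{align*}
v\alpha'&=\alpha(\theta-v-\alpha),\\
xf''(x)&=\alpha H(v),\qquad H=\alpha+\alpha^{-1}+v-\theta-1 .
\end{align*}
The function $H$ is analytic. It is positive near zero, where $\alpha\to0$, and for $v>\theta-1$. If $H\ge0$ everywhere, then $f$ is strictly convex and $\mathcal C=\{r\}$. This settles $\theta=1$. Let $\theta\ge2$ from now on.

\emph{There is at most one concave interval.}
Otherwise there are zeros $v_1<v_2\le\theta-1$ of $H$ with $H>0$ between them, so that $H'(v_1)\ge0\ge H'(v_2)$. On $[v_1,v_2)$ we have $\alpha+\alpha^{-1}\ge\theta+1-v>2$, so $\alpha$ stays on one side of $1$. At both endpoints $\alpha+\alpha^{-1}=\theta+1-v$. Hence $\alpha(v_2)$ lies between $\alpha(v_1)$ and $1$.

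At a zero of $H$ we have $v\alpha'=1-\alpha$, and therefore
\begin{equation}
vH'=v-g(\alpha),\qquad g(\alpha)=\alpha-1-\alpha^{-1}+\alpha^{-2}.
\label{eq:Hprime}
\end{equation}
The function $g$ decreases on $(0,1]$ and increases on $[1,\infty)$. It follows that $v_2H'(v_2)>v_1H'(v_1)\ge0$, a contradiction.

Thus, whenever $H$ takes a negative value, $f$ is strictly convex, then strictly concave, then strictly convex. Since $f'$ runs from $-\infty$ to $+\infty$, there is exactly one double tangent. The fractions in part (ii) follow from \eqref{eq:levels} and $\av{x}\to r$.

\emph{There is one critical temperature.}
If $\alpha\ge1$ somewhere in $(0,\theta-1)$, then $\alpha=1$ at some point of that interval, and $H<0$ there. Where $\alpha<1$, $H$ decreases with $\beta$, because $\alpha$ increases with $\beta$. So the set of $\beta$ for which $\inf H<0$ is closed upwards, and it is open.

This set excludes small $\beta$, for which $\sup\alpha$ is small. It contains large $\beta$, because $vQ'/Q\to\theta>1$ as $v\to0$. It is therefore an interval $(\beta_c,\infty)$ with $0<\beta_c<\infty$.

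As $\beta\downarrow\beta_c$, the points where $H<0$ stay in a compact subset of $(0,\theta-1]$. At $\beta_c$, therefore, $H\ge0$ and $H=H'=0$ at some point. By \eqref{eq:Hprime}, that point satisfies
\[
v=\theta+1-\alpha-\alpha^{-1}=g(\alpha),
\]
which gives $2\alpha+\alpha^{-2}=\theta+2$. The value $\alpha=1$ is not a root. A root $\alpha>1$ would force $H<0$ at a smaller $v$. Hence $\alpha=\alpha_c$, and \eqref{eq:betac} follows from the definition of $\alpha$. For $\theta=3$ its right side is $7e^{-3/2}-1$. \qed

\section{Long-range periodic order}
\label{app:osc}

We prove Theorem~\ref{thm:osc} by a Peierls-type estimate on interruptions of the rhythm.

\emph{Step 1: the weight of a profile.}
Here $a=N$. Call a profile $x\ge0$ admissible if $y_\ell=1-\sum_{s=0}^{R-1}x_{\ell-s}\ge0$ for every $\ell$. Define an entropy and a penalty in each bin by
\begin{align*}
\sigma_\ell&=(x_\ell+y_\ell)\log(x_\ell+y_\ell)-x_\ell\log x_\ell-y_\ell\log y_\ell,\\
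b_\ell&=x_\ell\,[1-\phi(u_\ell)].
\end{align*}
Then $0\le\sigma_\ell\le\log2$ and $0\le b_\ell\le1$.

An admissible profile with integer counts is realized by $\prod_\ell\binom{N(x_\ell+y_\ell)}{Nx_\ell}$ rasters. By Stirling's formula and \eqref{eq:lln1}, its probability is proportional to
\begin{equation}
\exp\bigl\{NK[\av{\sigma-\beta b}+o(1)]\bigr\},
\label{eq:wt}
\end{equation}
with a uniform error.

\emph{Step 2: a chemical potential bounded uniformly in $\beta$.}
Consider the pairs $(\av{x},\av{\sigma-\beta b})$ over admissible periodic profiles of all periods. Their closure is convex, since long runs of two profiles can be joined through $D$ empty bins. Its upper boundary $\Sigma$ is concave on $[0,1/R]$, and $\Sigma\le\log2$.

The empty profile gives $\Sigma(0)\ge0$. The profile equal to one at multiples of $t_*$ and zero elsewhere has no penalty, because $1-\kappa\ge\vartheta_1$. So $\Sigma(1/t_*)\ge0$. It follows that $\Sigma(r)\ge0$, and that a supporting line at $r$ has a slope $-\mu$ with
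\[
|\mu|\le\frac{\log2}{\min(r,\,1/t_*-r)} .
\]
Put $W_\ell=\sigma_\ell+\mu x_\ell-\beta b_\ell$ and $\Pi=\Sigma(r)+\mu r$. Every admissible periodic profile satisfies
\begin{equation}
\av{W}\le\Pi .
\label{eq:Pi}
\end{equation}
In particular $\Pi\ge0$.

Take a periodic profile whose pair is close to $(r,\Sigma(r))$. Repeat it across the window and round the counts down. The total can then be corrected to $M$ on an arbitrarily small fraction of the window. To do so, either empty those bins or fill them with volleys $R$ bins apart, using $0<r<1/R$. There are $e^{o(NK)}$ profiles, so \eqref{eq:wt} shows that, with probability tending to one,
\begin{equation}
\av{W}\ge\Pi-o(1),\qquad\av{b}\le\frac{\log2}\beta+o(1).
\label{eq:typ}
\end{equation}

\emph{Step 3: intervals without defects.}
Call bin $\ell$ a \emph{pulse} if $x_\ell>1/2$. Pulses are at least $R$ bins apart. Call $\ell\in\{1,\dots,K\}$ a \emph{defect} if exactly one of $\ell$ and $\ell-t_*$ is a pulse. If $\ell-t_*$ is not a pulse, then $u_\ell\le1/2+\kappa\le\vartheta_0$, and hence
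\begin{equation}
b_\ell=x_\ell .
\label{eq:unsupp}
\end{equation}

We claim that every interval $U$ without defects satisfies
\begin{equation}
\sum_{\ell\in U}W_\ell\le|U|\,\Pi+C+\frac\beta8,
\label{eq:claim}
\end{equation}
where $C\ge\log2+|\mu|$ depends only on $r$, $t_*$ and $D$. For $|U|\le17t_*^2+4D$ this follows from $b\ge0$ and $\Pi\ge0$.

For longer $U$, relabel its bins as $1,\dots,|U|$ and cut it into blocks of length $t_*$, starting from the left. Let $\pi_1,\pi_2,\dots$ be the total penalties of the complete blocks, counted from the right, and put $\pi_0=0$. Since $\pi_j\le t_*$, some $j$ with $1\le j\le16t_*$ satisfies
\[
\pi_j\le\pi_{j-1}+\tfrac1{16}.
\]
Write that block as $\{T+1,\dots,T+t_*\}$. Then $T$ is a multiple of $t_*$, $T\ge4D$, and $|U|-T\le17t_*^2$.

Let $\tilde x$ be the $T$-periodic profile obtained from $x_1,\dots,x_T$ by emptying the non-pulse bins among the first $R$ and the last $R$. The pulses in $U$ form a $t_*$-periodic pattern, and $\tilde x$ continues that pattern. Any $R$ consecutive bins across the junction therefore contain at most one pulse and nothing else. So $\tilde x$ is admissible.

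We compare the penalties bin by bin.
\begin{itemize}
\item At a non-pulse bin, $\tilde b_\ell\le x_\ell=b_\ell$ by \eqref{eq:unsupp}.
\item At a pulse $\ell>t_*$, the pulse at $\ell-t_*$ is unchanged. Hence $|\tilde u_\ell-u_\ell|\le\kappa$ and $\tilde b_\ell\le b_\ell+\Lambda\kappa$. If $D+R<\ell\le T-R$, then $\tilde b_\ell=b_\ell$.
\item At a pulse $\ell\le t_*$, we have $\tilde x_{\ell-t_*}=x_{T+\ell-t_*}$. Hence $|\tilde u_\ell-u_{T+\ell}|\le\kappa$. Since $x_{T+\ell}>1/2$, this gives $\tilde b_\ell\le2b_{T+\ell}+\Lambda\kappa$.
\end{itemize}
At most $3D$ bins incur the error $\Lambda\kappa$, and $2\pi_j\le\pi_j+\pi_{j-1}+1/16$. Therefore
\[
\sum_{\ell=1}^T\tilde b_\ell\le\sum_{\ell\in U}b_\ell+\frac1{16}+3D\Lambda\kappa\le\sum_{\ell\in U}b_\ell+\frac18 .
\]
The terms $\sigma_\ell+\mu x_\ell$ are bounded independently of $\beta$. They change in at most $3R$ bins, and at most $17t_*^2$ bins have been dropped. Applying \eqref{eq:Pi} to $\tilde x$ proves \eqref{eq:claim}.

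\emph{Step 4: defects have zero density.}
Let $J$ be the number of defects that are pulses. Each has $b_\ell>1/2$ by \eqref{eq:unsupp}. Along each residue class modulo $t_*$ the two kinds of defect alternate, starting with a pulse. So there are at most $2J$ defects and at most $2J+1$ intervals between them. Summing \eqref{eq:claim},
\[
\sum_{\ell=1}^KW_\ell\le K\Pi+(2J+1)\Bigl(C+\frac\beta8\Bigr)+2JC-\frac{\beta J}2 .
\]
The coefficient of $J$ is $4C-\beta/4$. For $\beta>\beta_0=16C$, Eq.~\eqref{eq:typ} forces $J=o(K)$.

By \eqref{eq:unsupp} and \eqref{eq:typ}, the non-pulse bins contribute at most $\beta^{-1}\log2+o(1)$ to $\av{x}$. For fixed $k$, all but $o(K)$ pulses $\ell$ are followed by a pulse at $\ell+kt_*$. Thus
\[
c(kt_*)\ge\frac12\Bigl(r-\frac{\log2}\beta\Bigr)-o(1).
\]
Since $R\ge2$, the bin after a pulse is not a pulse. So all but $o(K)$ of the products $x_\ell x_{\ell+kt_*+1}$ contain a non-pulse factor, and
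\[
c(kt_*+1)\le\frac{2\log2}\beta+o(1).
\]
These two bounds imply \eqref{eq:lro}. \qed

\end{document}
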